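# Propagating Distributions Is #P-Hard Even When Each Player Has Two Commuting Moves

Claude

*Autonomous unpublished manuscript*

**Abstract**

Baum and Smith showed that the root distribution of a game DAG with $L$ independent leaves can be computed from a formula with at most $2^L$ terms, and that computing it is #P-hard when the DAG is part of the input. In a real game the rules fix the DAG, and only the leaf distributions vary. We consider the game in which each player has two moves and the order of his moves is immaterial. We prove that exact propagation up this one family of DAGs is #P-hard under Turing reductions, even if each leaf is a constant or a fair coin. Assuming the randomized Exponential Time Hypothesis, it cannot be done in time $2^{o(\sqrt L)}$. Under the same hypothesis, if the second player has a fixed number $q\ge4$ of commuting moves, it cannot be done in time $2^{o(L^{1-2/q})}$. We also give an example, with one uncertain leaf, on which the error of Baum and Smith's local heuristic tends to 1 whenever the number of rounds beyond its lookahead tends to infinity.

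## 1 Introduction

A game program that attaches a probability distribution to each leaf of its search must find the distribution induced at the root. On a tree this is easy. [Baum and Smith 1998] studied what happens when transpositions collapse the tree to a directed acyclic graph (DAG). They gave an exact formula with up to $2^L$ terms for $L$ leaves, proved the problem #P-hard, and proposed a heuristic that treats only nearby dependencies exactly.

Their reduction, like the one for Bayes nets [Cooper 1990], puts the hard problem into the graph. The root has one move for each clause of a formula, and the formula dictates the transpositions. Hardness results for restricted formulas, such as those of [Vadhan 2001], still vary the graph with the instance. But many transpositions in actual games have a simple cause: two moves can be played in either order. The resulting DAG is a piece of a lattice. One might hope that this regularity makes exact propagation tractable, or at least makes a local heuristic accurate.

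We show that both hopes fail in the smallest case, where each player has two moves and a position records how often each move has been played. There is then one DAG of each depth. Every node has at most two successors and two predecessors, and all transpositions arise from exchanging successive moves of one player.

This is the game called "ab" in [Cardona-Tobón et al 2024], where its winning probability is studied for identically distributed leaves. The closest complexity results we know for fixed lattices concern deterministic inputs. [Moore 1997] and [Montealegre and Ríos-Wilson 2026] simulate circuits with majority automata in three and two dimensions. [Gurvich and Vyalyi 2020] construct subtraction games that are hard to solve, and [Parfenov and Vyalyi 2026] study the evaluation of a three-move subtraction game with given leaves. We know of no earlier hardness result for the game ab.

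Our reduction does not simulate a circuit. It chooses the leaves so that any violation of certain local constraints makes a group of coins irrelevant to the root. Such violations then contribute zero to the number of wins, modulo a power of two. (The link between irrelevant variables and even counts is familiar from [Rivest and Vuillemin 1976].) The main work is to show that this survives any number of interacting violations.

§2 describes the games and a recurrence for their values. §3 proves the lower bounds and gives the example. §4 discusses the neighboring easy cases and what remains open.

## 2 The Model

In the game $G(p,q,n)$, Min has $p$ moves and Max has $q$. They play $n$ rounds, with Min moving first in each. A position records how many times each player has used each of his moves. Leaves take values 0 or 1 independently, and the other nodes are valued by min-max, which is equivalent to negamax. A *coin* is a leaf that equals 1 with probability $1/2$. To *propagate* is to compute exactly the probability that the root has value 1.

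The game $G(2,2,n)$ has $L=(n+1)^2$ leaves, which form a matrix. The row is the number of times Max plays his second move, and the column is the number of times Min plays his. In each round Min discards the first or last of the columns still reachable, and Max then does the same with the rows.

At the start of a round the reachable columns form an interval $[b,a]$. The reachable rows are $[b+r,a+r]$ for some integer $r$, which we call the *level*. Let $S(b,a)$ be the set of levels at which this position has value 1. For $b<a$,

$$r\in S(b,a)\iff S(b+1,a)\text{ meets }\{r-1,r\}\ \text{ and }\ S(b,a-1)\text{ meets }\{r,r+1\}. \tag{1}$$

We call $S(j,j)$ *column $j$*, and write $C_j=S(j,j+1)$. Equation 1 is invariant under shifting levels. So we may prescribe arbitrary subsets of $\mathbb Z$ as columns $0,\dots,n$, pick any level $R$, and regard "$R\in S(0,n)$" as the root. The leaf in row $i$ and column $j$ is then 1 just when $R+i-j\in S(j,j)$.

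Three facts follow from equation 1. The first is immediate, the second is an induction on $a-b$, and the third is a downward induction on $b$.

- **(F1)** $S(b,a)\subseteq S(b+1,a)+\{0,1\}$ and $S(b,a)\subseteq S(b,a-1)+\{-1,0\}$.
- **(F2)** If $b<a$ and $C_b,\dots,C_{a-1}$ all miss $\{r,r+1\}$, then so does $S(b,a)$.
- **(F3)** If $S(c,a)$ meets $\{r-1,r\}$, and $S(b,a-1)$ meets $\{r,r+1\}$ for all $b<c$, then $r\in S(b,a)$ for all $b<c$.

The *randomized Exponential Time Hypothesis* (rETH) says that, for some $\gamma>0$, no bounded-error algorithm decides 3-SAT with $\nu$ variables in time $O(2^{\gamma\nu})$. By [Calabro et al 2008], it implies the same for formulas promised to have at most one solution. By [Impagliazzo et al 2001], for each $\epsilon>0$ a 3-CNF can be rewritten, in time $2^{\epsilon\nu}\mathrm{poly}(\nu)$, as a disjunction of at most $2^{\epsilon\nu}$ 3-CNFs on the same variables with $O(\nu)$ clauses each. These inherit the promise. Hence rETH implies:

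- **(H)** The parity of the number of solutions of a 3-CNF with $m$ clauses cannot be computed in time $2^{o(m)}$.

## 3 Results on Commuting Games

We begin with two lemmas about equation 1.

**Lemma 1.** *Suppose $\rho_c\in S(c,c)$ for $b\le c\le a$, and $\rho_c-\rho_{c+1}\in\{0,1,2\}$ for $b\le c<a$. Then $S(b,a)$ contains every $r$ such that $\rho_c-(a-c)\le r\le\rho_c+(c-b)$ for all $c\in[b,a]$. In particular, it contains any level common to columns $b,\dots,a$.*

**Proof.** The chosen leaves lie in rows $\rho_c+c$, which change by at most 1 from column to column. The inequalities say that all these rows are reachable. After Min discards a column, the remaining chosen leaves lie within $a-b$ consecutive rows, out of $a-b+1$. So Max can discard an end row containing none of them. Repeating this, he finishes on a chosen leaf. QED.

**Lemma 2.** *Suppose two assignments to the leaves differ only in columns $\le g$, at levels strictly between $\rho$ and $\rho'$. Let $g<a^*\le n$, and suppose the assignments agree on*

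1. *$S(b,a)\cap\{\rho,\rho'\}$ whenever $b\le g$ and $b\le a\le a^*$, and*
2. *$S(b,a^*)\cap[\rho,\rho']$ whenever $b\le g$.*

*Then they give the same set $S(0,n)$.*

**Proof.** Sets with $b>g$ agree trivially. In equation 1, level $r$ depends only on levels $r-1,r,r+1$. So condition 1 and induction on $a-b$ give agreement outside $[\rho,\rho']$ whenever $a\le a^*$. With condition 2, all the sets $S(b,a^*)$ agree. These sets and the columns after $a^*$ determine $S(0,n)$. QED.

We now describe the leaves we will use. Divide the levels $0,\dots,6K-1$ into $K$ *lanes* of six levels each. In lane $k$ (where $0\le k<K$) and column $j$ we name four leaves.

| Level | Name | Default value |
|---|---|---|
| $6k+4$ | $y_{k,j}$ | 0 |
| $6k+2$ | $x_{k,j}$ | 0 |
| $6k+1$ | $v_{k,j}$ | 0 |
| $6k$ | $u_{k,j}$ | 1 |

Level $6K$ also has default value 1, and all other levels have default value 0. Level $6k$ is called *rail $k$*. A column is *plain* if all its leaves have their default values.

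A *pattern* with $K$ lanes and width $W$ consists of $W$ consecutive columns in which each named leaf is a constant or a coin. Unnamed leaves and rails $0$ and $K$ keep their defaults, and the neighboring columns are regarded as plain. We require two spacing conditions.

- **(A)** If $y_{k,j}$ is not the constant 0, then $y_{k,j+1}$ is the constant 0 and $u_{k,j},\dots,u_{k,j+5}$ are the constant 1.
- **(B)** Of any two adjacent leaves on a rail, at least one is the constant 1.

Given values for the coins, we say that at $(k,j)$ there is

- a *bump* if $x_{k,j}\wedge(x_{k,j+1}\vee v_{k,j+1})=1$;
- a *bridge* if $y_{k,j}\wedge x_{k,j+1}=1$;
- a *break* if $u_{k,j}=0$ and $y_{k-1,j}\wedge v_{k,j}\wedge(v_{k,j-1}\vee x_{k,j-1})=0$.

Let $Z(P)$ be the number of assignments to the coins of a pattern $P$ that have no bump, bridge or break.

**Lemma 3.** *Given a pattern $P$ and an integer $t\ge1$, put $n=6K+t+W+25$. In time polynomial in $n$ one can label the leaves of $G(2,2,n)$ by constants and coins so that the number of coin assignments giving the root value 1 is congruent to $(-1)^KZ(P)$ modulo $2^t$.*

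**Proof.** Put $s=6K$, and take the root at level $R=6K$. From left to right the columns are as follows, with default values wherever nothing is said.

- Columns $0,\dots,s-1$ are plain.
- Columns $s,\dots,s+t$ hold the *switches*. For every lane $k$ and $s\le j<s+t$, the leaf $x_{k,j}$ is a coin, called a switch of lane $k$, and $v_{k,j+1}=1$.
- Ten plain columns follow. The first of them is $g=s+t+1$.
- Next come $P$ and ten more plain columns.
- Columns $n-4,\dots,n-1$ contain levels $6k+4$ and $6k+5$ in every lane, as well as the rails.
- Column $n$ is $\{0\}$.

A lane has a bump in the switch columns just when one of its switches is 1. No column contains a level $6k+3$, so equation 1 gives, for $j\le n-2$,

$$6k+2\in C_j\iff\text{bump at }(k,j),\qquad 6k+3\in C_j\iff\text{bridge at }(k,j). \tag{2}$$

Fix an assignment $\omega$ to the coins of $P$. We study the root as a function of the switches. When discussing lane $k$ we shift levels so that rail $k$ is at level 0.

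*Step 1: a zero on a rail of $P$ that is not a break can be changed to 1 without affecting the root.*

Suppose it is at $(k,j)$. Then column $j$ contains $-2$ and $1$. Column $j-1$ meets $\{1,2\}$, and it contains 0 by (B). Column $j+1$ misses $\{-2,-1\}$ by (A).

Add level 0 to column $j$. The only level that $C_j$ could gain is $-1$, and column $j+1$ prevents this. The only level that $C_{j-1}$ could gain is 0. But $C_{j-1}$ already contains $-1$ and $1$, so it meets the same pairs of adjacent levels as before. Hence no $S(b,a)$ with $a-b\ge2$ changes.

Make all such changes. They do not alter the bumps, bridges or breaks. In columns $0,\dots,n-1$, the only zeros on the rails are now the breaks.

*Step 2: if $\omega$ has no bridge or break, the root is 1 if and only if every lane has a bump, either in $P$ or in the switch columns.*

Suppose lane $k$ has no bump. By equation 2 and (F2), $S(b,n-1)$ misses $\{2,3\}$ for $b<n-1$, and so does column $n-1$. So no $S(b,n)$ contains level 2. Column $n$ lies below level 2, and by (F1) the same then holds for every $S(b,n)$. The root is therefore 0.

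Now suppose lane $k$ has a bump in column $j$. Note that $j\ge s$. By Lemma 1, every $S(b,a)$ with $a<n$ contains 0 and 6. Induction on $a$ in equation 1 shows first that $S(j+1,a)$ meets $\{1,2\}$ for $j+1\le a<n$, and then that $2\in S(j,a)$ for $j\le a<n$.

Apply (F3) four times, twice with $c=a$ and then twice with $c=j$. Each line below supplies the hypothesis for the next:

$$\begin{aligned}
5&\in S(b,a)&&\text{for } b\le a,\quad n-4\le a<n,\\
4&\in S(b,a)&&\text{for } b\le a,\quad n-3\le a<n,\\
3&\in S(b,a)&&\text{for } b<j,\quad n-2\le a<n,\\
2&\in S(b,a)&&\text{for } b<j,\quad a=n-1.
\end{aligned}$$

Return to unshifted levels. If every lane has a bump, then for $b<s$ the set $S(b,n-1)$ meets $\{r,r+1\}$ for all $0\le r\le6K$. Lemma 1 gives $0\in S(s,n)$. Equation 1 now gives $r\in S(s-r,n)$ for $r=1,\dots,6K$ in turn, so the root is 1.

*Step 3: if $\omega$ has a bridge or a break, there is a lane whose switches do not affect the root.*

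Choose a bridge or break $(k,j)$ with $j$ least, preferring a bridge in case of a tie. We apply Lemma 2 to two settings of the switches that differ only in lane $k$. The claims below hold for every setting of the switches.

Suppose first that $(k,j)$ is a bridge. There is no earlier break, so levels 0 and 6 belong to all columns before $j$. By (A), level 0 also belongs to columns $j,\dots,j+5$. Apply Lemma 1 to the constant path at level 0, and to the path

$$\rho_c=6\ \ (c<j),\qquad \rho_j=4,\qquad\rho_{j+1}=2,\qquad\rho_c=0\ \ (j+2\le c\le j+5).$$

Since $j\ge g+10$, we find for $b\le g$ that $\{0,6\}\subseteq S(b,a)$ whenever $b\le a\le j+5$, and that $[0,6]\subseteq S(b,j+5)$. So Lemma 2 applies with boundary levels 0 and 6 and with $a^*=j+5$.

Suppose instead that $(k,j)$ is a break. There is then no bridge in any column $\le j$. For $i\le j$, the set $C_i$ misses $\pm3$ by equation 2. It also misses $4$ and $-2$, since either would require two adjacent $y$'s equal to 1, contrary to (A). By (F2),

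$$S(b,a)\text{ misses }\{-3,-2,3,4\}\quad\text{for } b<a\le j+1. \tag{3}$$

The columns themselves also miss $\pm3$.

We claim that $S(j-1,a^*)$ misses $\{-1,0\}$ for some $a^*\in\{j,j+1\}$. Column $j$ misses $\{-1,0\}$, and there are two cases.

- If $y_{k-1,j}=0$, column $j$ also misses $-2$. Then $a^*=j$ works by (F1).
- Otherwise $v_{k,j}=0$ or $v_{k,j-1}=x_{k,j-1}=0$. Either way $C_{j-1}$ misses $\{0,1\}$. Also $C_j$ misses $\{-2,-1\}$. Then $a^*=j+1$ works by equation 1.

We finish with three inductions, each using (F1) and equation 3.

1. Decreasing $b$ from $j-1$ shows that $S(b,a^*)$ misses $\{-2,-1,0\}$ for all $b<j$.
2. Increasing $a$ from the plain column $g$ shows that $S(g,a)$ misses $\{1,2,3\}$ for $g\le a\le a^*$. Thus $S(g,a^*)$ misses all of $[-3,3]$.
3. Decreasing $b$ from $g$ shows that $S(b,a^*)$ misses $[-3,3]$ for all $b\le g$.

So Lemma 2 applies with boundary levels $-3$ and $3$.

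*Step 4: counting.*

If $\omega$ has no bump, bridge or break, then by Step 2 exactly $(2^t-1)^K$ settings of the switches give the root value 1. For any other $\omega$, Step 2 or Step 3 shows that the $t$ switches of some lane are irrelevant, so the number of such settings is divisible by $2^t$. Summing over $\omega$ proves the lemma. QED.

It remains to show that $Z(P)$ is hard to compute. Here the tools are standard: transfer matrices of paths as in [Vadhan 2001], computation modulo small primes as in [Valiant 1979], and crossovers as in [McColl 1981] and [Lichtenstein 1982].

Index $2\times2$ matrices by $\{0,1\}$, and put

$$T=\begin{pmatrix}1&1\\1&0\end{pmatrix},\qquad\text{so that}\qquad T^{-1}=\begin{pmatrix}0&1\\1&-1\end{pmatrix},\quad T^{-3}=\begin{pmatrix}-1&2\\2&-3\end{pmatrix}.$$

A *network* $H$ is a multigraph whose edges carry labels $e\in\{-3,-1,0,1\}$. Its value is

$$Z(H)=\sum_{\sigma}\ \prod_{\text{edges }\alpha\beta}T^{\,e(\alpha\beta)}(\sigma_\alpha,\sigma_\beta),$$

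where $\sigma$ ranges over assignments of bits to the vertices. A *wall network* of size $w$ is a network on a subgraph of the $w\times w$ grid in which all vertical edges have label 0 and no two horizontal edges meet.

**Lemma 4.** *From a 3-CNF with $m$ clauses one can construct in polynomial time a network with $O(m)$ edges, and also a wall network of size $O(m)$, each of whose values is the number of solutions.*

**Proof.** We count solutions over the variables that occur. An edge labeled 0 forces its ends to be equal. Two parallel edges labeled $1$ and $-1$ force their ends to differ, with weight 1. A pendant edge labeled $-3$ gives its other end the weight $(-1)^\sigma$, because the row sums of $T^{-3}$ are $1$ and $-1$.

Join a new vertex with this weight, by edges labeled 1, to vertices carrying the literals $\ell_i$ of a clause. Summing over the new vertex gives $1-\prod_i(1-\ell_i)$, the truth value of the clause. Doing this for every clause gives the first network. The construction preserves planarity of the variable-clause incidence graph.

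For the second, draw the incidence graph in an $O(m)\times O(m)$ square. Each variable is a vertical line. Each occurrence is a horizontal line from its variable to its clause at the right margin. The lines are chains of edges labeled 0.

Two lines can be crossed by a planar circuit of three XOR gates, using $\alpha\oplus(\alpha\oplus\beta)=\beta$ and $(\alpha\oplus\beta)\oplus\beta=\alpha$. An XOR is a planar circuit of four NAND gates. A NAND with output $\gamma$ is expressed by the planar formula $(\alpha\vee\gamma)(\beta\vee\gamma)(\bar\alpha\vee\bar\beta\vee\bar\gamma)$. The new variables are determined by the inputs, so the count is unchanged.

We now have an $O(m)\times O(m)$ array of tiles, taken from a fixed finite list of planar networks with terminals at the midpoints of their sides. Redraw each tile on a sufficiently fine wall of constant size, replacing vertices by trees and edges by paths. Put each original label on one horizontal edge of its path, and label all other edges 0. Contracting those other edges recovers the old network, so the value is unchanged. QED.

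**Lemma 5.** *Given a wall network $H$ of size $w$ and a prime $\pi$, put $N=(\pi^2-1)(\pi^2-\pi)$. In time polynomial in $w$ and $\pi$ one can construct a pattern $P$ with $O(Nw)$ lanes and width $O(N^2w)$ such that $Z(P)\equiv Z(H)\pmod\pi$.*

**Proof.** The number $N\ge6$ is the order of $GL_2(\mathbb F_\pi)$. So every $2\times2$ integer matrix of determinant $\pm1$ has $N$th power congruent to the identity.

We build $P$ from two kinds of pieces, leaving all other leaves at their defaults. A *run* is a sequence of consecutive $x$'s in one lane, all coins. Forbidding bumps between them contributes a factor $T$ for each adjacent pair.

A *link* joins an end $x_{k,c}$ of a run to a *landing*, which is a coin in a run of lane $k-1$. There are two versions.

| End of the run | Three new coins | Constant 1 | Landing |
|---|---|---|---|
| left | $v_{k,c+1},\ u_{k,c+1},\ y_{k-1,c+1}$ | $v_{k,c}$ | $x_{k-1,c+2}$ |
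| right | $v_{k,c+1},\ u_{k,c+2},\ y_{k-1,c+2}$ | $v_{k,c+2}$ | $x_{k-1,c+3}$ |

Write $x$ for the end, $x'$ for the landing, and $v,u,y$ for the new coins. In both versions the new constraints are exactly

$$\neg(x\wedge v),\qquad u\vee(v\wedge y),\qquad\neg(y\wedge x').$$

They have $(2-x)(2-x')+(1-x)(1-x')$ solutions in $v,u,y$. So a link contributes the matrix

$$V=\begin{pmatrix}5&2\\2&1\end{pmatrix},\qquad\det V=1.$$

Put $D=14N^2$. Represent the vertex $(i,h)$ of $H$ by the leaf $x$ in lane $2Nh$ and column $Di+e$. Here $e$ is the label of the horizontal edge whose right end is $(i,h)$, or 0 if there is none. Represent each horizontal edge by the run between its ends. This contributes $T^{D+e}\equiv T^e$.

A vertical edge must descend $2N$ lanes while moving some number $\delta$ of columns to the right, where $|\delta|\le4$. We build it from *steps*, each descending one lane.

- A left step extends the run $N$ places to the left of the current leaf and attaches a link there. It changes the column by $2-N$.
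- A right step does the same on the right. It changes the column by $N+3$.

Take $N+\delta$ right steps and $N-\delta$ left steps. Begin with one directed away from the horizontal edge, if any, at the upper vertex. The total displacement is $\delta+(5+2\delta)N$. Lengthen the run of one step of the appropriate direction by $|5+2\delta|N$, to make the displacement $\delta$. Each step contributes a matrix congruent to $V$, so the whole edge contributes $V^{2N}\equiv T^0$.

These steps stay within $2N(N+3)+13N\le6N^2$ columns of the upper vertex. So distinct runs in a lane are more than 20 columns apart, and no further constraints arise. An end bearing a link is at least $N\ge6$ columns from every landing in its run. These separations give (A) and (B). QED.

Now we have

**Theorem 6.** *Propagation up $G(2,2,n)$ is #P-hard under polynomial time Turing reductions, even if each leaf is a constant or a coin. The same holds for $G(p,q,n)$, for any fixed $p,q\ge2$. Assuming rETH, propagation up $G(2,2,n)$ with such leaves cannot be done in time $2^{o(\sqrt L)}$.*

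**Proof.** Counting the solutions of a 3-CNF is #P-complete [Valiant 1979]. Given one with $m$ clauses, and a prime $\pi$, apply Lemmas 4 and 5. Then apply Lemma 3 with $t$ one more than the number of coins in $P$. The root probability determines the number of winning assignments, hence $Z(P)$, and hence the number of solutions modulo $\pi$. That number is at most $2^{3m}$, so the first $3m+1$ primes determine it. All the instances have size polynomial in $m$.

For larger $p$ and $q$, designate two moves of each player as legal. Leaves reached by legal moves alone keep their labels from $G(2,2,n)$. A leaf where exactly one player has moved illegally is a loss for him, and the remaining leaves are 0. For each assignment to the coins, the winner of $G(2,2,n)$ still wins. He follows his old strategy, and plays any legal moves once his opponent has deviated.

For the time bound, take $\pi=2$ and $t=1$. Then $n=O(m)$, and the number of winning assignments has the same parity as the number of solutions. Since $\sqrt L=n+1$, the claim follows from (H). QED.

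With more moves the lower bound approaches the $2^L$ of Baum and Smith's formula. The proof is easier, because a hard instance now fits in two columns. We use the constructive cube wiring theorem of [de Berg et al 2018]: for fixed $d\ge3$, a connected graph with $M$ edges can be embedded, in polynomial time, as a minor of the $d$-dimensional grid of side $O(M^{1/(d-1)})$.

**Theorem 7.** *Fix $q\ge4$. Assuming rETH, propagation up $G(2,q,n)$ cannot be done in time $2^{o(L^{1-2/q})}$, even if each leaf is a constant or a coin.*

**Proof.** Put $d=q-1$. Take the first network of Lemma 4, and remove parallel edges by subdividing with edges labeled 0. Embed it as a minor of a $d$-dimensional grid of side $O(m^{1/(d-1)})$, temporarily adding edges if it is disconnected. Label a spanning tree of each branch set with zeros. This gives a network of the same value on a subgraph of the grid.

Scale the grid by 12. Replace an edge labeled $e$ by a path that goes 4 steps forward, $h$ steps in the positive direction of another axis, 4 forward, $h$ back, and 4 forward. Here $h\in\{0,1,2\}$ satisfies $2h\equiv e\pmod3$. The paths form an induced subgraph $X$ of a grid $[0,\ell]^d$, with $\ell=O(m^{1/(d-1)})$. Since $T^3$ is the identity modulo 2, the number of independent sets of $X$ has the same parity as the number of solutions of the formula.

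Put $n=d\ell$. A leaf of $G(2,q,n)$ consists of a column $j\in[0,n]$ and a vector of $q$ move counts summing to $n$. For $z\in X$ with coordinate sum $|z|$, place a coin at the vector $(z,n-|z|)$ in column $|z|\bmod2$. Give the other leaves in columns 0 and 1 the value 0. Give all leaves in the other columns the value 1.

Max wins if and only if some count vector of sum $n-1$ is one move from a 1 in column 0 and also one move from a 1 in column 1. If there is such a vector, he goes to it and uses his last move to answer Min's. If there is none, Min keeps both columns reachable until his last move, and then picks one in which Max cannot reach a 1.

By the parity of $|z|$, two coins in different columns are one move from a common vector just when they are adjacent in $X$. So the root is 0 just when the coins equal to 1 form an independent set. Finally $L=\Theta(n^q)$, so $L^{1-2/q}=\Theta(n^{d-1})=O(m)$. The claim follows from (H). QED.

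We turn to the local heuristic of [Baum and Smith 1998], with a lookahead of $d$ whole rounds. It estimates each node by an exact calculation from the nodes $d$ rounds deeper, or from the leaves if they come sooner. It treats those nodes as independent, with their previously estimated distributions.

**Theorem 8.** *Let $n$ be even and $0<\epsilon<1$. There is a labeling of $G(2,2,n)$ with one nonconstant leaf for which the root is 1 with probability $1-\epsilon$, while for every $1\le d\le n$ the heuristic estimates this probability as at most $(1-\epsilon)^{(n-d)/4}$.*

**Proof.** Let every column be $\{0\}$, except that column $n/2$ is empty with probability $\epsilon$. Take $R=0$. On subsets of $\{0\}$, equation 1 is simply intersection. So the root equals the uncertain leaf.

For the same reason, the heuristic assigns probability 0 to all nonzero levels. At level 0 it assigns $(1-\epsilon)^{E(b,a)}$, where

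$$E(b,a)=\sum_{i=0}^{d}E(b+i,\ a-d+i)\qquad\text{for } a-b\ge d,$$

all the exponents are nonnegative, and $E(b,a)\ge1$ whenever $n/2\in[b,a]$.

If $d>n/2$, then $n-d+1$ of the intervals in the sum for $E(0,n)$ contain $n/2$. If $d\le n/2$, expand the sum $k=\lfloor n/(2d)\rfloor$ times. This gives $(d+1)^k\ge dk\ge n/4$ terms, all of whose intervals contain $n/2$. In both cases $E(0,n)\ge(n-d)/4$. QED.

Taking $\epsilon=(n-d)^{-1/2}$ and letting $n-d\to\infty$, the true probability tends to 1 and the estimate tends to 0.

## 4 Discussion

The game of Theorem 6 is minimal in two respects. First, if either player has only one move, the root is a maximum or a minimum of independent leaves.

Second, suppose each player has two moves, but the position records the entire history of one of them. These are the games Ab and aB of [Cardona-Tobón et al 2024], and they have $L=2^n(n+1)$ leaves. Group the nodes at each depth by the recorded history. A group has at most $n+1$ nodes, and, as those authors note for identically distributed leaves, different groups are independent. This holds for any independent leaves, since different groups depend on disjoint sets of them. Each group is determined by one or two groups a move deeper. So for 0-1 leaves all the joint distributions can be tabulated in $8^n\mathrm{poly}(n)$ operations, which is polynomial in $L$. Among these games, hardness appears when both players' moves commute.

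Theorem 7 limits how far the exact formula can be improved by exploiting commutation. Assuming rETH, for every $\epsilon>0$ there is a single commuting game of bounded branching on which time $2^{O(L^{1-\epsilon})}$ is impossible. For the two-move game we have not proved a matching upper bound. Where its exponent lies between $\sqrt L$ and $L$ remains open.

Our lower bounds concern exact propagation in the worst case. Monte Carlo sampling still estimates the root probability to inverse polynomial additive error in polynomial time. The bounds also use the freedom to label leaves individually, as an evaluation function would. They say nothing about the case in which every leaf is a coin, where there is only one instance of each size.

## References

[Baum and Smith 1998] E. B. Baum, W. D. Smith: Propagating Distributions Up Directed Acyclic Graphs, NEC Research Institute, July 1998.

[de Berg et al 2018] M. de Berg, H. L. Bodlaender, S. Kisfaludi-Bak, D. Marx, T. C. van der Zanden: A Framework for ETH-Tight Algorithms and Lower Bounds in Geometric Intersection Graphs, arXiv:1803.10633.

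[Calabro et al 2008] C. Calabro, R. Impagliazzo, V. Kabanets, R. Paturi: The complexity of Unique k-SAT: an isolation lemma for k-CNFs, J. Computer and System Sciences 74 (2008) 386-393.

[Cardona-Tobón et al 2024] N. Cardona-Tobón, A. Sturm, J. M. Swart: A min-max random game on a graph that is not a tree, arXiv:2409.02660.

[Cooper 1990] G. F. Cooper: The computational complexity of probabilistic inference using Bayesian belief networks, Artificial Intelligence 42 (1990) 393-405.

[Gurvich and Vyalyi 2020] V. Gurvich, M. Vyalyi: Computational Hardness of Multidimensional Subtraction Games, arXiv:2001.03962.

[Impagliazzo et al 2001] R. Impagliazzo, R. Paturi, F. Zane: Which problems have strongly exponential complexity?, J. Computer and System Sciences 63 (2001) 512-530.

[Lichtenstein 1982] D. Lichtenstein: Planar formulae and their uses, SIAM J. Computing 11 (1982) 329-343.

[McColl 1981] W. F. McColl: Planar crossovers, IEEE Transactions on Computers C-30 (1981) 223-225.

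[Montealegre and Ríos-Wilson 2026] P. Montealegre, M. Ríos-Wilson: The Two-Dimensional Majority Rule is P-Complete, arXiv:2610.04311.

[Moore 1997] C. Moore: Majority-Vote Cellular Automata, Ising Dynamics, and P-Completeness, arXiv:cond-mat/9701118.

[Parfenov and Vyalyi 2026] A. Parfenov, M. Vyalyi: On the Complexity of Recurrence Evaluation, arXiv:2606.01175.

[Rivest and Vuillemin 1976] R. L. Rivest, J. Vuillemin: On recognizing graph properties from adjacency matrices, Theoretical Computer Science 3 (1976) 371-384.

[Vadhan 2001] S. P. Vadhan: The complexity of counting in sparse, regular, and planar graphs, SIAM J. Computing 31 (2001) 398-427.

[Valiant 1979] L. G. Valiant: The complexity of computing the permanent, Theoretical Computer Science 8 (1979) 189-201.
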